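# Fredholm Kernels beyond Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Que, Belkin and Wang proved that the normalized Fredholm kernel estimates a clean Gaussian kernel with smaller variance than direct evaluation at noisy points. Their theorem assumes a Gaussian signal, orthogonal Gaussian noise and infinitely many unlabeled points. We prove a quantitative, dimension-free version for a class of noise laws that includes log-Sobolev laws and laws with independent bounded coordinates. The Fredholm kernel improves on every diagonal rescaling of the noisy kernel, and both the gain and the admissible range of kernel widths are sharp up to constants. We then treat general signals, non-orthogonal noise and finite samples. In dimension $D$, rescalings become inconsistent at noise level $D^{-1/4}$, while with enough unlabeled data the Fredholm kernel is consistent at every level $o(D^{-1/6})$. In the original Gaussian model at level $D^{-1/4}$, it attains the minimax rate for up to $D^2$ unlabeled points.

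## 1 Introduction

A kernel method sees its inputs only through kernel values, so its robustness depends on how well those values survive noise. In this paper we study how much of the noise can be removed by averaging a kernel over unlabeled data.

In the basic problem we observe $x=\bar x+\xi$ and $z=\bar z+\zeta$, and want to estimate $k_r(\bar x,\bar z)=\exp(-|\bar x-\bar z|^2/2r)$. The main theorem of Que, Belkin and Wang [17, Theorem 4] takes the signal to be $N(0,\lambda^2I_d)$ on a subspace, the noise to be $N(0,\sigma^2I_{D-d})$ on its complement, and the data distribution to be known. It states that the Fredholm kernel and $k_r(x,z)$ are both unbiased after scaling, and that the former has smaller variance when $\sigma<\lambda$. The proof evaluates Gaussian integrals, which leaves open whether the effect is special to Gaussians.

Our contributions are the following.

(1) We replace Gaussian noise by a transport inequality that requires no density, symmetry or independence of coordinates. We bound the variance of the Fredholm kernel against that of every rescaling $\alpha(x)k_r(x,z)\beta(z)$ (Theorem 1).

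(2) For well-conditioned noise, the Fredholm kernel wins when its width $t$ satisfies $\sigma^2\ll t\ll\lambda^4/\sigma^2$. The gain is sharp, and the conclusion of [17] can fail on either side of this range (Proposition 8).

(3) We give an error bound for general signals, non-orthogonal noise and finitely many unlabeled points (Theorem 4). At the noise level where rescalings become inconsistent, it matches a lower bound for all estimators (Theorem 7).

These results have limits. The constants are not optimized, so we do not recover the exact Gaussian threshold $\sigma<\lambda$. The noise must be independent of the signal. For general signals, our sample size grows exponentially in $D\sigma^4$.

**Related work.** Learning rates for Fredholm regression and classification were obtained in [18, 8]. Those results concern excess risk rather than recovery of a clean kernel. For the latter problem, El Karoui [5] showed that concentrated high-dimensional noise multiplies off-diagonal Gaussian kernel entries by a nearly constant factor, and El Karoui and Wu [6] proposed deleting the diagonal. The closest recent results use doubly stochastic scaling [13, 12] or subtract estimated noise magnitudes from squared distances [14]. Both methods are rescalings, and both allow heteroskedastic noise, which we do not. The entrywise bound in [12, Theorem 2.1] assumes $\sigma\lesssim D^{-1/4}(\log D)^{-1/2}$. We show that no rescaling can pass the exponent $1/4$, and that the Fredholm kernel does.

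Our tools are the transport method [15, 2, 10], second-order concentration as in [3], and Gaussian (Hubbard–Stratonovich) decoupling with an information bound, in the spirit of [4]. The minimax bound uses the van Trees method [7], which Wahl [19] applied to principal subspaces.

## 2 Fredholm Kernels and Rescalings

Let $P$ be the law of a clean point in $\mathbb R^D$, and let $\nu$ be a centered noise law with covariance $\Sigma\ne0$. Unlabeled points have law $P*\nu$. The points $\bar x,\bar z$ are fixed, and $\xi,\zeta\sim\nu$ are independent.

For widths $s\ge t$ and independent $W_1,W_2\sim P*\nu$, the normalized Fredholm kernel of [17] is

$$k_F(x,z)=\frac{\mathbb E_W\,k_t(x,W_1)k_s(W_1,W_2)k_t(z,W_2)}{\mathbb E_W\,k_t(x,W_1)k_t(z,W_2)}.\tag{1}$$

Let $\bar k_F$ denote the same expression with $P$ in place of $P*\nu$, evaluated at $(\bar x,\bar z)$. Let $q$ be its numerator.

Suppose that $s=t$ and $P=N(0,\lambda^2I_d)$ on a subspace containing $\bar x,\bar z$. Weighting $P$ by $k_t(\bar x,\cdot)$ gives $N(a\bar x,atI_d)$ with $a=\lambda^2/(t+\lambda^2)$. Hence, as in [17],

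$$\bar k_F=(1+2a)^{-d/2}k_{r(t)}(\bar x,\bar z),\qquad r(t)=\frac{t(t+\lambda^2)(t+3\lambda^2)}{\lambda^4}>3t.\tag{2}$$

Given $u\ge2$ independent unlabeled points, also independent of $x,z$, we use

$$\hat k_F(x,z)=\frac{\sum_{i\ne j}k_t(x,x_i)k_s(x_i,x_j)k_t(z,x_j)}{\sum_{i\ne j}k_t(x,x_i)k_t(z,x_j)}.$$

Following [6], we omit the terms $i=j$. The resulting kernel need not be positive semi-definite.

**Rescalings.** A *rescaling* of $k_r$ is an estimator $\alpha(x)k_r(x,z)\beta(z)$, where $\alpha,\beta$ are positive measurable functions that may depend on the whole model. Examples are the plain kernel and the population row-stochastic and doubly stochastic normalizations.

**Measures of error.** For a positive random variable $Z$, put

$$\chi(Z)=\log\frac{\mathbb EZ^2}{(\mathbb EZ)^2},\qquad L(Z)=\mathbb E\min\{1,\log^2Z\}.$$

Thus $e^{\chi(Z)}-1$ is the relative variance of $Z$. We apply $L$ to the ratio of an estimator to its target. Unless stated otherwise, $c$, $C$ and the constants implicit in $\asymp$ are positive and absolute.

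## 3 A Non-Gaussian Noise Assumption

Write $\mu=\nu\otimes\nu$, and let $H$ denote relative entropy.

**The noise assumption.** We say that $\nu$ has *noise level* $\sigma$ if

$$-\sigma\sqrt{2h\,\mathbb E_\mu|\nabla f|^2}\ \le\ \mathbb E_\pi f-\mathbb E_\mu f\ \le\ \sigma\sqrt{2h\,\mathbb E_\pi|\nabla f|^2}\tag{3}$$

for every law $\pi$ with finite second moment and $h=H(\pi|\mu)<\infty$, and every convex $C^1$ function $f$ whose gradient grows at most linearly.

**Connection to transport inequalities.** For any coupling $X\sim\pi$, $Y\sim\mu$, convexity gives

$$\nabla f(Y)\cdot(X-Y)\le f(X)-f(Y)\le\nabla f(X)\cdot(X-Y).$$

Conditioning and Cauchy–Schwarz therefore yield (3) in the following two cases (see [10] for the general theory).

* *Log-Sobolev laws.* If $\operatorname{Ent}_\nu(f^2)\le2\sigma^2\mathbb E_\nu|\nabla f|^2$ for all locally Lipschitz $f$, then some coupling has $\mathbb E|X-Y|^2\le2\sigma^2h$ [16, 9].
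* *Independent coordinates, each in an interval of length $\sigma$.* Marton's inequality [15] gives a coupling with $\sum_i\mathbb E\,\mathbb P(X_i\ne Y_i\mid X)^2\le2h$, and also one for which this holds with conditioning on $Y$.

We say that $\nu$ satisfies **(S)** if it is even and has, on its linear span, a density equal to a log-concave function times $e^{-|\xi|^2/2\sigma^2}$. Such laws belong to the first case by the Bakry–Émery criterion. Every law with a density of this form, even or not, satisfies $\operatorname{Var}f\le\sigma^2\mathbb E|\nabla f|^2$ [1].

From now on $\nu$ has noise level $\sigma$, and

$$T=\operatorname{tr}\Sigma,\qquad T_2=\operatorname{tr}\Sigma^2,\qquad\varphi=\frac{\sigma^2T}{T_2},\qquad V=\begin{cases}\sigma^6T/t^4&\text{in general},\\ \sigma^{10}T/t^6&\text{under (S)}.\end{cases}$$

Lemma 9 shows that $\Sigma\preceq\sigma^2I$, so $\varphi\ge1$. If the nonzero eigenvalues of $\Sigma$ are of order $\sigma^2$, then $\varphi\asymp1$.

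## 4 Theoretical Results

Proofs not given in the main text are in the appendix.

### 4.1 Variance Reduction for General Noise

**Problem setup.** Here $s=t$, and $P=N(0,\lambda^2I_d)$ on a subspace $S$ containing $\bar x,\bar z$. The noise is supported on $S^\perp$.

**Theorem 1.** *Let $t\ge100\varphi\sigma^2$ and $r=r(t)$. There is a constant $c_2$, independent of $\bar x,\bar z$, such that $\mathbb E\,c_2^{-1}k_F(x,z)=k_r(\bar x,\bar z)$. Every rescaling $Z$ of $k_r$ with $\mathbb EZ^2<\infty$ satisfies*

$$\chi(k_F)\le\rho\,\chi(Z),\qquad\rho=\begin{cases}C\varphi\left(\dfrac{\sigma^2}t+\dfrac{\sigma^2t}{\lambda^4}\right)^2&\text{in general},\\[3mm] C\varphi\left(\dfrac{\sigma^2}t+\dfrac{\sigma^2}{\lambda^2}\right)^4&\text{under (S)}.\end{cases}$$

*In particular, if $\rho\le1$ and $\mathbb EZ=k_r(\bar x,\bar z)$, then $\operatorname{Var}(c_2^{-1}k_F)\le\rho\operatorname{Var}(Z)$.*

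The theorem follows from two lemmas, neither of which involves the signal. Let $e^{g(\xi,\zeta)}$ be the Fredholm kernel of pure noise, that is, (1) with $W_1,W_2\sim\nu$, evaluated at $(\xi,\zeta)$.

**Lemma 2.** *If $s\ge t\ge8\sigma^2$, then $\chi(e^g)\le CV$ and $\operatorname{Var}g\le CV$.*

**Lemma 3.** *If $r\ge256\varphi\sigma^2$, then at any $\bar x,\bar z\in\mathbb R^D$, every rescaling $Z$ of $k_r$ with $\mathbb EZ^2<\infty$ has $\chi(Z)\ge T_2/(16r^2)$.*

*Proof of Theorem 1.* The Gaussian kernels and the data law factor over $S\oplus S^\perp$, so $k_F=\bar k_Fe^g$. Unbiasedness follows from (2). The lemmas give $\chi(k_F)/\chi(Z)\le CVr^2/T_2$. This equals $C\varphi(\sigma^2r/t^2)^2$ in general and $C\varphi(\sigma^4r/t^3)^2$ under (S). By (2),

$$\frac r{t^2}\asymp\frac1t+\frac t{\lambda^4},\qquad\frac r{t^3}\asymp\Big(\frac1t+\frac1{\lambda^2}\Big)^2.\tag{4}$$

The last assertion follows from $e^{\rho y}-1\le\rho(e^y-1)$ for $0\le\rho\le1$. ∎

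**Remark.** Take $t\asymp\lambda^2\asymp1$, and let the noise have $n$ directions, each with variance of order $\sigma^2$. A rescaling has vanishing relative variance only if $n\sigma^4\to0$, and beyond that its relative variance is at least exponential in $n\sigma^4$. For the Fredholm kernel, $n\sigma^8\to0$ suffices. Under (S), $n\sigma^{12}\to0$ suffices.

### 4.2 General Signals and Finite Samples

**Problem setup.** Now $P$ is arbitrary. Let $\Delta$ be the diameter of the orthogonal projection of $\operatorname{supp}P\cup\{\bar x,\bar z\}$ onto the span of the noise, and assume that it is finite. Orthogonal noise has $\Delta=0$. Put $\kappa=\sigma^2(T+\Delta^2)/t^2$ and $c_F=e^{\mathbb Eg}$. The scalar $c_F$ depends only on $\nu,s,t$, so a kernel method can absorb it into its regularization parameter.

**Theorem 4.** *If $s\ge t\ge8\sigma^2$, then*

$$L\Big(\frac{\hat k_F(x,z)}{c_F\bar k_F}\Big)\le C\Big(V+(1+\kappa)\frac{\sigma^2\Delta^2}{t^2}+\frac{e^{68\kappa}}{uq}\Big).$$

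With a small outer width we recover the Gaussian target on curved supports.

**Corollary 5.** *Fix $s,d,c_0>0$. Consider a sequence of models in which $\operatorname{supp}P$ has diameter at most $1$ and contains $\bar x,\bar z$. Suppose that balls of radius $\delta\le1$ about these two points have $P$-mass at least $c_0\delta^d$. If*

$$\sigma\to0,\qquad\sigma^4T\to0,\qquad\frac{1+\sigma^2T}{\log u}\to0,$$

*then $t$ can be chosen so that $\hat k_F(x,z)/c_F-k_s(\bar x,\bar z)\to0$ in probability.*

Rescalings cannot do this, even when their factors are fitted to the points being compared.

**Proposition 6.** *Let $x^1,x^2,z^1,z^2$ be independent noisy observations of any four clean points. For any $r>0$ and any positive random variables $\alpha_i,\beta_j$,*

$$\max_{i,j}L\Big(\frac{\alpha_ik_r(x^i,z^j)\beta_j}{k_r(\bar x^i,\bar z^j)}\Big)\ge c\varphi^{-3}\min\{1,T_2/r^2\}.$$

**Remark.** Suppose that all $D$ eigenvalues of $\Sigma$ are of order $\sigma^2$. At a fixed target width, rescalings are inconsistent once $\sigma\gtrsim D^{-1/4}$, whereas Corollary 5 covers $\sigma=o(D^{-1/6})$. At $\sigma\asymp D^{-1/4}$, any $u\to\infty$ suffices.

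### 4.3 Comparison with All Estimators

**Problem setup.** We return to the model of [17], with $P=N(0,\lambda^2I_d)$ on $S$, $\nu=N(0,\sigma^2I_n)$ on $S^\perp$, and $\sigma\le\lambda$. An estimator $\tilde k$ may use $x$, $z$, the unlabeled points and every parameter except $S$. This includes methods based on PCA. For a target width $r$, put

$$\mathcal R(\tilde k)=\sup_S\ \sup_{\bar x,\bar z\in S,\ |\bar x|,|\bar z|\le2\lambda}\mathbb E\big(\tilde k-k_r(\bar x,\bar z)\big)^2,\qquad K=\frac{n\sigma^4}{\lambda^4}.$$

Take $s=t=\max\{8\lambda^2,r,\lambda^2\sqrt K\}$ and $c'=c_F(1+2a)^{-d/2}$, with $a$ as in (2). Define $\tilde k_F=\min\{1,(\hat k_F/c')^{r(t)/r}\}$.

**Theorem 7.** *With constants depending only on $d$ and $r/\lambda^2$,*

$$\frac{cK}{K+u}\le\inf_{\tilde k}\mathcal R(\tilde k)\le\mathcal R(\tilde k_F)\le C\Big(\frac{(1+K)^3}u+\frac{K^3}{n^2}\Big).$$

*In particular, for $K\asymp1$ and $2\le u\le n^2$, the estimator $\tilde k_F$ attains the minimax rate $1/u$.*

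We do not claim optimality outside this range.

## 5 Examples

Three noise laws show that Theorem 1 is sharp when $\varphi\asymp1$. Each has $n$ i.i.d. coordinates, noise level $\sigma$ and $\varphi\le9/2$.

**Proposition 8.** *In the setup of Section 4.1, let $\rho^*=\chi(k_F(x,z))/\chi(k_{r(t)}(x,z))$. The following hold for all $n$ and $\lambda$.*

*(a) If the coordinates are uniform on $\{\pm\sigma/2\}$ and $t\le\sigma^2/4$, then $\rho^*>1$.*

*(b) If they equal $2\sigma/3$ with probability $1/3$ and $-\sigma/3$ otherwise, and $t\ge C\sigma^2$, then $\rho^*\asymp(\sigma^2/t+\sigma^2t/\lambda^4)^2$. Hence $\rho^*>1$ if also $t\ge C\lambda^4/\sigma^2$.*

*(c) If they are $N(0,\sigma^2)$ and $t\ge\sigma^2$, then $\rho^*\asymp(\sigma^2/t+\sigma^2/\lambda^2)^4$.*

Thus, however large $\lambda/\sigma$ is, a badly chosen width can give the Fredholm kernel larger variance than the plain kernel.

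## A Proofs

### A.1 Consequences of the Noise Assumption

We use the Gibbs formula $\log\mathbb E_\mu e^f=\sup_\pi\{\mathbb E_\pi f-H(\pi|\mu)\}$. For continuous $f$, compactly supported $\pi$ suffice. The matrix norm $\|\cdot\|$ is the Hilbert–Schmidt norm.

**Lemma 9.** *(a) For $f$ as in (3),*

$$\log\mathbb E_\mu e^{-(f-\mathbb E_\mu f)}\le\tfrac12\sigma^2\mathbb E_\mu|\nabla f|^2,\qquad\operatorname{Var}_\mu f\le\sigma^2\mathbb E_\mu|\nabla f|^2.$$

*In particular, $\mathbb E_\mu e^{\theta\cdot w}\le e^{\sigma^2|\theta|^2/2}$ and $\Sigma\preceq\sigma^2I$.*

*(b) If $h=H(\pi|\mu)<\infty$, then $|\mathbb E_\pi w|^2\le2\sigma^2h$ and $\mathbb E_\pi|w|^2\le4T+8\sigma^2h$. Also $\mathbb E_\mu e^{\gamma|w|^2}\le e^{4\gamma T}$ for $0\le\gamma\le1/(8\sigma^2)$.*

*(c) For $0\preceq A\preceq(3/t)I$, let $\Lambda_A(\theta)=\log\mathbb E_\mu e^{\theta\cdot w-w^\top Aw/2}$, and let $\pi_{A,\theta}$ be the corresponding tilt of $\mu$. Then*

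$$H(\pi_{A,\theta}|\mu)\le2\sigma^2(|\theta|^2+18T/t^2),\qquad|\nabla\Lambda_A(\theta)|^2\le4\sigma^4(|\theta|^2+18T/t^2).$$

*Proof.* (a) Insert the left inequality of (3) into the Gibbs formula and maximize over $h$. For the variance, apply the result to $pf$, let $p\downarrow0$, and use Fatou's lemma.

(b) First let $\pi$ have finite second moment. Linear functions in (3) give the first bound. With $f=|w|^2$ and $m=\mathbb E_\pi|w|^2$, we get

$$m-2T\le\sqrt{8\sigma^2hm}\le m/2+4\sigma^2h,$$

which is the second bound. The Gibbs formula gives the exponential bound. That bound in turn shows that finite entropy implies a finite second moment.

(c) Let $f=w^\top Aw/2-\theta\cdot w$ and $\pi=\pi_{A,\theta}$. Its entropy $h$ is finite by (a). By Jensen's inequality and (3),

$$h=-\mathbb E_\pi f-\Lambda_A(\theta)\le\mathbb E_\mu f-\mathbb E_\pi f\le\sigma\sqrt{2h\,\mathbb E_\mu|Aw-\theta|^2}.$$

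Since $\mu$ is centered, $\mathbb E_\mu|Aw-\theta|^2\le|\theta|^2+18T/t^2$. Finally, $\nabla\Lambda_A(\theta)=\mathbb E_\pi w$, so (b) applies. ∎

### A.2 Proof for Lemma 2

Write $\varepsilon=(\xi,\zeta)$. Put $B_0=0$, define the symmetric matrix $B_1$ by $w^\top B_1w=|w_1-w_2|^2/s$, and let $A_j=I/t+B_j\preceq(3/t)I$. The factor $e^{-|\varepsilon|^2/2t}$ cancels in (1). Therefore

$$g=f_1-f_0,\qquad f_j(\varepsilon)=\Lambda_{A_j}(\varepsilon/t).$$

We claim that every $\pi$ with $h=H(\pi|\mu)<\infty$ satisfies

$$\mathbb E_\pi g-\mathbb E_\mu g\le C\sqrt{Vh}+h/8.\tag{5}$$

Given (5), the Gibbs formula yields $\log\mathbb Ee^{p(g-\mathbb Eg)}\le Cp^2V$ for $0\le p\le2$. Letting $p\downarrow0$ bounds $\operatorname{Var}g$. Taking $p=2$ and using $\mathbb Ee^g\ge e^{\mathbb Eg}$ bounds $\chi(e^g)$.

**General noise.** Each $f_j$ is convex, and $|\nabla f_j|^2\le4\sigma^4(|\varepsilon|^2+18T)/t^4$ by Lemma 9(c). Apply the right inequality of (3) to $f_1$ and the left one to $f_0$. With Lemma 9(b), this gives

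$$\mathbb E_\pi g-\mathbb E_\mu g\le\frac{2\sigma^3\sqrt{2h}}{t^2}\Big(\sqrt{22T+8\sigma^2h}+\sqrt{20T}\Big)\le26\sqrt{Vh}+\frac{8\sigma^4}{t^2}h.$$

Since $t\ge8\sigma^2$, (5) follows.

**Noise satisfying (S).** We work in the span of $\operatorname{supp}\mu$. We have

$$\nabla^2g(\varepsilon)=t^{-2}\big(\operatorname{Cov}\pi_{A_1,\varepsilon/t}-\operatorname{Cov}\pi_{A_0,\varepsilon/t}\big).$$

Both covariances lie between $0$ and $\sigma^2I$ by [1], so the Hessian has operator norm at most $\sigma^2/t^2$.

Let $\pi'$ be either tilt, with entropy $h'$. Couple $X\sim\pi'$ and $Y\sim\mu$ so that $\mathbb E|X-Y|^2\le2\sigma^2h'$. Centering $X$ does not increase this cost, and after centering,

$$\operatorname{Cov}\pi'-\operatorname{Cov}\mu=\mathbb E\,X(X-Y)^\top+\mathbb E\,(X-Y)Y^\top.$$

Cauchy–Schwarz, applied to each column, gives $\|\mathbb EXW^\top\|^2\le\|\mathbb EXX^\top\|_{\rm op}\mathbb E|W|^2$. Thus $\|\operatorname{Cov}\pi'-\operatorname{Cov}\mu\|^2\le8\sigma^4h'$. Lemma 9(c) gives $\mathbb E_\varepsilon h'\le40\sigma^2T/t^2$, so

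$$\mathbb E_\mu\|\nabla^2g\|^2\le C\sigma^6T/t^6.$$

Both $\mu$ and $g$ are even, so $\mathbb E_\mu\nabla g=0$. Applying the Poincaré inequality of [1] to each partial derivative gives $\mathbb E_\mu|\nabla g|^2\le C\sigma^8T/t^6$.

Finally, couple $\pi$ with $\mu$ at quadratic cost at most $2\sigma^2h$. Taylor's formula gives

$$\mathbb E_\pi g-\mathbb E_\mu g\le\sigma\sqrt{2h\,\mathbb E_\mu|\nabla g|^2}+\sigma^4h/t^2,$$

which implies (5). ∎

### A.3 Proof for Lemma 3

**Step 1: covariances of laws close to $\nu$.** Let $\pi_1,\pi_2$ be laws on $\mathbb R^D$ with means $m_i$, covariances $C_i$ and entropies $h_i=H(\pi_i|\nu)<\infty$. We show that

$$\operatorname{tr}(C_1C_2)\ge T_2/4-4\sigma^4(h_1+h_2).\tag{6}$$

For $0\preceq M\preceq\sigma^2I$, the convex function $f(\xi)=(\xi-m_i)^\top M(\xi-m_i)$ satisfies $|\nabla f|^2\le4\sigma^2f$. Applying (3) to $\pi_i\otimes\nu$ gives $\mathbb E_\nu f-\mathbb E_{\pi_i}f\le\frac12\mathbb E_\nu f+4\sigma^4h_i$. Hence

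$$\operatorname{tr}(MC_i)\ge\tfrac12\operatorname{tr}(M\Sigma)-4\sigma^4h_i.\tag{7}$$

Let $R$ be the spectral projection of $C_2$ for $[0,\sigma^2]$, let $R'=I-R$, and put $M=RC_2R+\sigma^2R'$. Apply (7) with $i=2$ to the matrix $R\Sigma R$, and use $\Sigma^2\preceq\sigma^2\Sigma$. This gives

$$\operatorname{tr}(M\Sigma)\ge\tfrac12\|R\Sigma R\|^2+\|R'\Sigma\|^2-4\sigma^4h_2\ge T_2/2-4\sigma^4h_2.$$

The second inequality holds because $T_2=\|R\Sigma R\|^2+\|R\Sigma R'\|^2+\|R'\Sigma\|^2$ and $\|R\Sigma R'\|\le\|R'\Sigma\|$. Since $M\preceq C_2$ and $M\preceq\sigma^2I$, inequality (7) with $i=1$ proves (6).

**Step 2: interpolation.** Expanding the square shows that $Z=\tilde\alpha(\xi)k_r(\xi,\zeta)\tilde\beta(\zeta)$ for positive functions $\tilde\alpha,\tilde\beta$. Let $\psi(\tau)=\log\mathbb EZ^\tau$ and $Q_\tau\propto Z^\tau\mu$. On $(0,2)$,

$$h(\tau):=H(Q_\tau|\mu)=\tau\psi'(\tau)-\psi(\tau),\qquad h'(\tau)=\tau\operatorname{Var}_{Q_\tau}(\log Z).$$

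Convexity of $\psi$ gives $\chi(Z)=\psi(2)-2\psi(1)\ge h(1)$. Suppose, for a contradiction, that $h(1)<T_2/(16r^2)$.

**Step 3: decoupling.** Fix $\tau\in(0,1]$. Draw $(\xi,\zeta)\sim Q_\tau$, and let $Y$ equal $(\xi+\zeta)/2$ plus independent $N(0,\frac r{4\tau}I)$ noise. With respect to $\mu\otimes dY$, the joint density is proportional to

$$\tilde\alpha(\xi)^\tau\tilde\beta(\zeta)^\tau\exp\big(-\tau(|\xi-Y|^2+|\zeta-Y|^2)/r\big).$$

So $\xi$ and $\zeta$ are independent given $Y$. Call their conditional laws $\pi_1,\pi_2$.

Using $N(0,\frac r{4\tau}I)$ as a reference law for $Y$ bounds the mutual information:

$$I(Y;\xi,\zeta)\le\frac{2\tau}r\,\mathbb E\Big|\frac{\xi+\zeta}2\Big|^2\le\frac{4T+8\sigma^2h(\tau)}r.$$

By the chain rule and monotonicity of $h$,

$$\mathbb E(h_1+h_2)=h(\tau)+I(Y;\xi,\zeta)\le2h(1)+4T/r.$$

Given $Y$, the variable $\log Z$ is $(\xi-m_1)\cdot(\zeta-m_2)/r$ plus a function of $\xi$ plus a function of $\zeta$. The first term is conditionally orthogonal to the other two, and its conditional variance is $\operatorname{tr}(C_1C_2)/r^2$. By (6),

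$$r^2\operatorname{Var}_{Q_\tau}(\log Z)\ge\frac{T_2}4-8\sigma^4h(1)-\frac{16\sigma^4T}r\ge\frac{T_2}8.$$

Each subtracted term is at most $T_2/16$, because $r\ge256\varphi\sigma^2$. Since $h\ge0$, integrating $h'$ over $(0,1)$ gives $h(1)\ge T_2/(16r^2)$, a contradiction. ∎

### A.4 Proof for Theorem 4

Write $y=(x,z)=\bar y+\varepsilon$ and $w=\bar w+\omega$, with $\bar w\sim P\otimes P$ and $\omega\sim\mu$ independent. Define

$$G_j(y,w)=e^{-|y-w|^2/2t-w^\top B_jw/2},\qquad N_j=\mathbb E_wG_j(y,w),\qquad\bar N_j=\mathbb E_{\bar w}G_j(\bar y,\bar w).$$

Then $k_F=N_1/N_0$, $\bar k_F=\bar N_1/\bar N_0$ and $q=\bar N_1\le\bar N_0$. Let $P_j$ have density $G_j(\bar y,\cdot)/\bar N_j$ with respect to $P\otimes P$.

Let $\Pi$ project both components onto the span of the noise. Put $v=\Pi(\bar w-\bar y)/t$ and $b_j=-v-\Pi B_j\bar w$, so that $|v|\le\sqrt2\Delta/t$ and $|b_j|\le3\Delta/t$. Expanding the squares gives

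$$G_j(y,w)=e^{-|\varepsilon|^2/2t}\,G_j(\bar y,\bar w)\exp\big(\varepsilon\cdot v+\omega\cdot(\varepsilon/t+b_j)-\omega^\top A_j\omega/2\big).\tag{8}$$

**Population error.** Integrating (8), we obtain

$$N_j=e^{-|\varepsilon|^2/2t}\,\bar N_j\,\mathbb E_{P_j}\exp\big(\varepsilon\cdot v+\Lambda_{A_j}(\varepsilon/t+b_j)\big).$$

By Lemma 9(c), deleting $b_j$ changes the exponent by at most

$$R(\varepsilon)=C\sigma^2\Delta(|\varepsilon|+\Delta+\sqrt T)/t^2,\qquad\text{and}\qquad\mathbb ER^2\le C\kappa\sigma^2\Delta^2/t^2.$$

With $\ell_j=\log\mathbb E_{P_j}e^{\varepsilon\cdot v}$, it follows that

$$\Big|\log\frac{k_F}{c_F\bar k_F}\Big|\le|g-\mathbb Eg|+|\ell_0|+|\ell_1|+2R.$$

Put $\gamma=2\sigma^2\Delta^2/t^2\le2\kappa$. If $\gamma=0$, then $\ell_j=0$. Otherwise, Jensen's inequality gives $\ell_j\ge\varepsilon\cdot\bar v_j$, where $\bar v_j=\mathbb E_{P_j}v$. So the negative part of $\ell_j$ has second moment at most $\gamma$.

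For $p\ge1$, Jensen's inequality and Lemma 9(a) give $\mathbb Ee^{p\ell_j}\le e^{p^2\gamma/2}$. Hence $\mathbb P(\ell_j>\tau)\le e^{-\tau^2/2\gamma}$ for $\tau\ge\gamma$, and $\mathbb E\ell_j^2\le3\gamma+\gamma^2$. Together with Lemma 2, this proves

$$\mathbb E\log^2\frac{k_F}{c_F\bar k_F}\le C\Big(V+(1+\kappa)\frac{\sigma^2\Delta^2}{t^2}\Big).\tag{9}$$

**Sampling error.** We have $\hat k_F=\hat N_1/\hat N_0$, where $\hat N_j$ averages $G_j(y,\cdot)$ over ordered pairs of distinct unlabeled points. Hoeffding's variance bound for U-statistics [11] gives

$$\mathbb E\big[(\hat N_j-N_j)^2\mid\varepsilon\big]\le\frac2u\,\mathbb E_wG_j^2.$$

Let $m_j=\mathbb E\,\omega^\top A_j\omega/2$. Jensen's inequality in (8) gives

$$N_j\ge e^{-|\varepsilon|^2/2t}\,\bar N_j\,e^{\varepsilon\cdot\bar v_j-m_j}.$$

For any $\theta$, Lemma 9(a) gives

$$\mathbb E_\omega e^{2\theta\cdot\omega-\omega^\top A_j\omega}\le\exp\big(-2m_j+2\sigma^2(|\theta|^2+18T/t^2)\big).$$

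Square (8), take $\theta=\varepsilon/t+b_j$, and use $G_j(\bar y,\bar w)\le1$. We obtain

$$\frac{\mathbb E_wG_j^2}{N_j^2}\le\frac{e^{36\kappa}}q\,\mathbb E_{P_j}\exp\Big(2\varepsilon\cdot(v-\bar v_j)+\frac{4\sigma^2|\varepsilon|^2}{t^2}\Big).$$

Now average over $\varepsilon$, using Cauchy–Schwarz and Lemma 9(a),(b). Part (b) applies because $8\sigma^2/t^2\le1/(8\sigma^2)$. The last expectation contributes at most $\exp\big(\sigma^2(32\Delta^2+16T)/t^2\big)\le e^{32\kappa}$. Therefore

$$\mathbb E(\hat N_j/N_j-1)^2\le\frac{2e^{68\kappa}}{uq}.$$

The function $\min\{1,|\cdot|\}$ is subadditive, and $\min\{1,|\log a|\}\le2|a-1|$ for $a>0$. Combining these facts with (9) proves the theorem. ∎

### A.5 Proof for Corollary 5

Nonnegativity of $H(P_0|P\otimes P)$ gives $\mathbb E_{P_0}|\bar w-\bar y|^2\le2t\log(1/\bar N_0)$. Also $\bar k_F=\mathbb E_{P_0}k_s(\bar w)$, and $k_s$ is $s^{-1/2}$-Lipschitz in each argument. Hence

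$$|\bar k_F-k_s(\bar x,\bar z)|^2\le4(t/s)\log(1/q).$$

For $t\le1$, restricting to balls of radius $\sqrt t$ gives $q\ge c_0^2e^{-1-1/(2s)}t^d$. So this bias tends to zero with $t$, uniformly along the sequence.

For each fixed $t\le\min\{1,s\}$, the hypotheses and $\Delta\le1$ make every term in Theorem 4 tend to zero. It remains to let $t\to0$ slowly enough. ∎

### A.6 Proof for Proposition 6

Call the four ratios $Z_{ij}$, and put $J=\log\big(Z_{11}Z_{22}/(Z_{12}Z_{21})\big)$. The factors $\alpha_i,\beta_j$ cancel. With $\delta=\xi^1-\xi^2$ and $\eta=\zeta^1-\zeta^2$, the variable $J$ is $\delta\cdot\eta/r$ plus a linear function of $(\delta,\eta)$.

For independent copies $\delta',\eta'$, the variable $J'=(\delta-\delta')\cdot(\eta-\eta')/r$ is a signed sum of four variables distributed as $J$. Using subadditivity twice gives

$$\mathbb E\min\{1,J'^2\}\le256\max_{i,j}L(Z_{ij}).$$

We have $\mathbb EJ'^2=16T_2/r^2$. Lemma 9(a), applied to linear functions and to $|w|^2$, gives $\mathbb EJ'^4\le C\sigma^4T(T+\sigma^2)/r^4$. Since $T_2\le T^2$, we have $\sigma^2\le\varphi T$, and so $\mathbb EJ'^4\le C\varphi^3(\mathbb EJ'^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(J'^2\ge8T_2/r^2)\ge c\varphi^{-3}$, which proves the claim. ∎

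### A.7 Proof for Theorem 7

By scaling, assume $\lambda=1$.

**Upper bound.** Here (S) holds, $\Delta=0$, $\kappa\le1$ and $t\le C\sqrt{1+K}$. Jensen's inequality gives $q\ge e^{-(4+2d)/t}\ge c$. The exponent $p=r(t)/r$ satisfies $1\le p\le Ct^3$.

Put $Z=\hat k_F/(c_F\bar k_F)$. By (2), $\tilde k_F=\min\{1,k_r(\bar x,\bar z)Z^p\}$. The map $y\mapsto\min\{1,e^y\}$ is 1-Lipschitz with values in $[0,1]$. By Theorem 4, the mean squared error is therefore at most

$$p^2L(Z)\le Ct^6\Big(\frac{n\sigma^{12}}{t^6}+\frac1u\Big)\le C\Big(\frac{K^3}{n^2}+\frac{(1+K)^3}u\Big).$$

**Lower bound.** Fix a subspace $S_0$ of dimension $d-1$. Draw $v$ uniformly from the unit sphere of $S_0^\perp\cong\mathbb R^{n+1}$, and set $S=S_0\oplus\mathbb Rv$. Let $\bar x=av$ and $\bar z=-bv$, where $a,b$ are drawn independently from the density $p_0(a)=2\sin^2(\pi a)\mathbf 1_{[1,2]}(a)$. This density is $C^1$, and its score $\ell=p_0'/p_0$ has finite second moment under $p_0$.

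The $S_0$-components of the unlabeled points are independent of everything else, so we condition on them. Put $a_i=x_i\cdot v$ and $\gamma=\sigma^{-2}-1$. For fixed data, the joint density as a function of $v$ is

$$p(v)\propto p_0(a)p_0(b)\exp\Big(\frac{a^2+b^2}{2\sigma^2}+\frac\gamma2\sum_ia_i^2\Big),\qquad a=x\cdot v,\quad b=-z\cdot v.$$

The tangent vector field $\xi(v)=x-(x\cdot v)v$ has divergence $-na$. Along it, the derivatives of $a$, $b$ and $a_i$ are $|\xi|^2$, $-\xi\cdot\zeta$ and $\xi\cdot\xi_i$, where $\xi_i$ is the noise in $x_i$. Thus

$$J:=\frac{\operatorname{div}(p\xi)}p=a\Big(\frac{|\xi|^2}{\sigma^2}-n\Big)+\ell(a)|\xi|^2-\Big(\ell(b)+\frac b{\sigma^2}\Big)\xi\cdot\zeta+\gamma\sum_ia_i\,\xi\cdot\xi_i.$$

Given $v$, the variables $a,b,a_i,\xi,\zeta,\xi_i$ are independent. The four terms have second moments at most $Cn$, $Cn^2\sigma^4$, $Cn$ and $un$. Hence $\mathbb EJ^2\le Cn(K+u)$.

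The target is $F(a+b)$, where $F(y)=e^{-y^2/2r}$. We may assume $0\le\tilde k\le1$. Since $\tilde k$ depends only on the data, integration by parts on the sphere gives

$$\mathbb E\big[(\tilde k-F(a+b))J\big]=\mathbb E\big[F'(a+b)(|\xi|^2-\xi\cdot\zeta)\big]=n\sigma^2\,\mathbb EF'(a+b).$$

On $[2,4]$ we have $F'\le-c$. By Cauchy–Schwarz, the Bayes risk is at least

$$\frac{cn^2\sigma^4}{n(K+u)}=\frac{cK}{K+u}.$$

The prior has $|\bar x|,|\bar z|\le2$, so the same bound holds for $\mathcal R(\tilde k)$. ∎

### A.8 Proof for Proposition 8

Both kernels factor over coordinates, and $\chi$ is additive over independent factors. So we may take $n=1$. Write $r=r(t)$. In (a) and (b), let $\delta_1,\delta_2$ be the signs of $\xi,\zeta$.

(a) Put $y=\sigma^2/(4t)\ge1$ and $\theta=\tanh y$. Then $k_t(\xi,\zeta)\propto1+\theta\delta_1\delta_2$, so $e^g\propto1+\theta^3\delta_1\delta_2$. The relative variances of $k_F$ and $k_r$ are therefore $\theta^6$ and $\tanh^2(\sigma^2/(4r))$. The claim follows from

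$$\operatorname{artanh}(\theta^3)=y+\frac12\log\frac{1-\theta+\theta^2}{1+\theta+\theta^2}\ge y-\frac{\log3}2>\frac y3>\frac{\sigma^2}{4r}.$$

(b) Put $\eta=\sigma^2/(2t)$. After weighting $\nu$ by $k_t(\xi,\cdot)$ or $k_t(\zeta,\cdot)$, the positive atom has odds $e^{\eta\delta_i}/2$. Its probability is $p_i=\frac13+\frac29\eta\delta_i+O(\eta^2)$. Therefore

$$e^g=1-(1-e^{-\eta})(p_1+p_2-2p_1p_2)=1-\tfrac49(1-e^{-\eta})-\tfrac2{27}\eta^2(\delta_1+\delta_2)+O(\eta^3).$$

For small $\eta$, this gives $\chi(k_F)\asymp\sigma^8/t^4$. Also $k_r(\xi,\zeta)=1-(1-e^{-\sigma^2/2r})\mathbf 1_{\xi\ne\zeta}$, so $\chi(k_r)\asymp\sigma^4/r^2$. Now apply (4).

(c) Since $\mathbb Ek_r(\xi,\zeta)=(1+2\sigma^2/r)^{-1/2}$ and $k_r^2=k_{r/2}$, we have $\chi(k_r)\asymp\sigma^4/r^2$ whenever $r\ge\sigma^2$. By (2) with $\sigma$ in place of $\lambda$, the function $e^g$ is proportional to a Gaussian kernel of width $\asymp t^3/\sigma^4$. Thus $\rho^*\asymp\sigma^8r^2/t^6$, and (4) completes the proof. ∎
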